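\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dom}{\mathcal{K}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\sm}{\mathcal{B}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\gap}{\operatorname{Gap}}
\newcommand{\dgap}{\operatorname{DualityGap}}
\newcommand{\reg}{\operatorname{Regret}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\adasaddle}{\textnormal{\textsc{AdaSaddle}}}
\newcommand{\local}{\textnormal{\textsc{LocalGame}}}
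\newcommand{\trimgrad}{\textnormal{\textsc{TrimGrad}}}
\newcommand{\adagrad}{\textnormal{\textsc{AdaGrad}}}
\allowdisplaybreaks

\title{Dimension-Free Adaptive Methods for Saddle Point Problems\\ and Variational Inequalities in the $\ell_\infty$ Geometry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study saddle point problems and monotone variational inequalities over convex sets of $\ell_\infty$ diameter $R$, for operators that are $L$-Lipschitz from $\ell_\infty$ to $\ell_1$. For general nonlinear operators, the known query bounds grow linearly with the dimension $d$. Let $\kappa=LR^2/\epsilon$. We give an adaptive method that solves every convex-concave problem of this kind to accuracy $\epsilon$ with $O(\kappa^5)$ gradient queries in any dimension, and with $O(\kappa^4\sqrt{\ln(d\kappa)})$ queries when this is smaller. A matrix version needs $\kappa^4\operatorname{polylog}(d\kappa)$ queries in the spectral norm. The main tool is an extension of Grothendieck's inequality to nonlinear monotone operators.

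General monotone operators also admit a dimension-free bound, but not a polynomial one. We show that $\exp(O(\kappa))$ queries suffice and that $\exp(\Omega(\sqrt\kappa))$ are necessary. For every H\"older exponent $\nu\in(0,1)$ our bounds match: the optimal dimension-free error after $T$ queries is $\Theta((\ln T)^{-\nu})$.
\end{abstract}

\section{Introduction}

First-order methods are used on large problems because their iteration counts need not depend on the number of variables. Guarantees of this type usually come from a regularizer that is strongly convex in the norm of the problem and has a small range on the domain. Such a regularizer exists for the Euclidean ball and, up to a logarithm, for the simplex. It does not exist for the cube or for the spectral norm ball, where the range is at least proportional to the dimension.

Adaptive methods such as \adagrad{} \citep{DHS11,MS10} and \textsc{Shampoo} \citep{GKS18} offer a way around this obstacle, since they build the regularizer from the observed data. \citet{ENV20} brought per-coordinate adaptivity to constrained variational inequalities. If the operator $F$ is $1$-Lipschitz in the norm given by an unknown diagonal matrix $\sm$, their method has error $\widetilde O(R^2\tr(\sm)/T)$ after $T$ steps, where $R$ is the $\ell_\infty$ diameter of the domain.

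Their hypothesis implies the usual Lipschitz condition of the $\ell_\infty$ geometry,
\begin{equation}
\|F(z)-F(z')\|_1\le L\|z-z'\|_\infty\ ,\label{eq:smooth}
\end{equation}
with $L=\tr(\sm)$. For affine operators the converse holds up to a constant factor, by Grothendieck's factorization theorem \citep{Pis12}. For nonlinear operators it fails. Each Jacobian has its own diagonal matrix of trace $O(L)$, but a matrix that works at all points is only guaranteed to have trace $dL$. This raises the question of whether \eqref{eq:smooth} alone allows a rate that is independent of the dimension. For minimization it does, by the Frank--Wolfe method. For saddle point problems and variational inequalities, we know of no general published guarantee that is non-trivial when $T\ll d$.

We answer the question for both classes. Each has a dimension-free rate, attained by a per-coordinate adaptive method. The rate is polynomial for convex-concave functions and only logarithmic for monotone operators. Table~\ref{tab:results} summarizes the bounds.

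\begin{table}[t]
\centering\small
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|r|l|l|}
\hline
problem class & previous bounds & this paper\\
\hline
convex minimization & $\widetilde\Theta(1/T)$ & \\
\hline
affine monotone & $O(\ln d/T)$ & \\
\hline
convex-concave & $O(d/T)$ & $O\big(\min\{T^{-1/5},\,T^{-1/4}\ln^{1/8}(dT)\}\big)$, Theorem \ref{thm:saddle}\\
\hline
convex-concave, spectral & $O(d/T)$ & $O\big(T^{-1/4}\ln^3(dT)\big)$, Theorem \ref{thm:matrix}\\
\hline
monotone, Lipschitz & $O(d/T)$ & $O(1/\ln T)$ and $\Omega(1/\ln^2T)$, Theorems \ref{thm:vi}, \ref{thm:lower}\\
\hline
monotone, $\nu$-H\"older & $O\big((d/T)^{(1+\nu)/2}\big)$ & $\Theta\big(1/\ln^{\nu}T\big)$ for $0<\nu<1$, Theorems \ref{thm:vi}, \ref{thm:lower}\\
\hline
\end{tabular}
\caption{Error after $T$ queries when the diameter and the Lipschitz or H\"older constant are equal to $1$. The norm is $\ell_\infty$ except in the fourth row. Lower bounds hold in dimension polynomial in $T$. The second row combines \citet{ENV20} with Grothendieck's theorem.}
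\label{tab:results}
\end{table}

\paragraph*{Previous Work.}
In Euclidean space, mirror prox solves Lipschitz monotone variational inequalities at the rate $1/T$ \citep{Nem04}. This is optimal already for saddle point problems \citep{OX21}, so the two classes have the same complexity there. \citet{BL19} made the method adaptive, and \citet{ENV20} and \citet{EN20} gave per-coordinate versions. Under \eqref{eq:smooth} all of these bounds carry a factor of $d$, as do those of cutting plane methods \citep{NOR10}.

For smooth minimization over the cube, the $1/T$ rate of Frank--Wolfe \citep{Jag13} is optimal up to a logarithm \citep{GN15}. Its extensions to saddle points rely on additional structure, such as strong convexity \citep{GJL17} or an explicit dual representation with a good proximal setup \citep{JN16}. Area convexity \citep{She17,JT23} overcomes the lack of a regularizer for bilinear games between a box and a simplex, using the entries of the payoff matrix.

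\paragraph*{Our Contributions.}
Our main result is the algorithm \adasaddle{}. It solves smooth convex-concave problems over arbitrary convex sets with $\operatorname{poly}(LR^2/\epsilon)$ queries, with no dependence on the dimension and no assumption on the form of the coupling. It extends to the spectral norm with polylogarithmic overhead.

The analysis rests on Lemma~\ref{lem:grothendieck}, which states that a nonlinear monotone operator satisfies Grothendieck's inequality along any sequence of points, up to an error controlled by the regret of that sequence. The left-hand side of this inequality is the quantity that bounds the regret of optimistic \adagrad{}. When one player is confined to a small region, the two bounds combine to show that both quantities are small.

For general monotone operators we give a second algorithm, \trimgrad{}. Its error is at most a constant times $R\,\omega(R/\ln T)$, where $\omega$ is the unknown modulus of continuity of the operator. We show that this is optimal for every H\"older exponent in $(0,1)$, even among randomized algorithms. The same construction shows that no analogue of our main result holds for Lipschitz monotone operators.

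Two gaps remain. We do not show that the exponent $4$ for saddle points is optimal. For Lipschitz monotone operators, our upper and lower bounds on the error differ by a factor of $\ln T$.

Several ingredients come from earlier work. The outer loop of \adasaddle{} is the contracting-point method of \citet{DN20}. One player runs optimistic mirror descent with \adagrad{} step sizes \citep{RS13,MY16}. The other sets its step sizes by the iterate movement, with the rule of \citet{ENV20}. The error term in Lemma~\ref{lem:grothendieck} is the one in the transportation formula of \citet{BSS99}. The analysis of \trimgrad{} uses the fact that expanders do not embed well in $\ell_1$ \citep{LLR95}. A qualitative relative of that analysis is the theorem of \citet{Haj98} that uniformly continuous derivatives on the ball of $c_0$ have relatively compact range. Our lower bound hides coordinates with random signs in the standard way; see, e.g., \citet{DG20}.

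\paragraph*{Recent Work.}
\citet{XWWL25} compare the trace condition with standard smoothness for minimization, where the former permits acceleration and the latter does not. Our results show that the difference is far larger for variational inequalities. \citet{VB26} study variational inequalities in $\ell_p$ geometry, and \citet{LGD26} consider $\ell_1$ domains with Euclidean smoothness.

\section*{Roadmap}

\begin{tabular}{@{}p{2.5cm}p{13cm}}
\textbf{Section \ref{sec:prelim}} & We define the problems and recall the standard facts that we use.\\
\textbf{Section \ref{sec:schemes}} & We describe the algorithms and state all of the theorems.\\
\textbf{Section \ref{sec:saddle}} & We prove the inequality for monotone operators and analyze \adasaddle{}.\\
\textbf{Section \ref{sec:trim}} & We analyze \trimgrad{}.\\
\textbf{Section \ref{sec:matrix}} & We analyze \adasaddle{} in the spectral norm.\\
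\textbf{Section \ref{sec:lower}} & We prove the lower bounds for monotone operators.
\end{tabular}

\section{Preliminaries}\label{sec:prelim}

\paragraph*{Variational Inequalities.}
Throughout, $\dom\subseteq\R^d$ is a compact convex set of $\ell_\infty$ diameter at most $R$. An operator $F$ is monotone if $\ip{F(z)-F(z')}{z-z'}\ge0$ on its domain, and it is \emph{$L$-smooth} if it satisfies \eqref{eq:smooth} there. The error of $z\in\dom$ is
\[
\gap(z)=\sup_{u\in\dom}\ip{F(u)}{z-u}\ .
\]
A query is one evaluation of $F$ at a point of $\dom$. As in \citep{ENV20}, we assume that linear functions plus non-negative diagonal quadratics can be minimized over $\dom$. Ties are broken arbitrarily.

\paragraph*{Saddle Point Problems.}
Here $\dom=\X\times\Y$, $d\ge2$, and $F=(\nabla_x\phi,-\nabla_y\phi)$ for a differentiable function $\phi(x,y)$ that is convex in $x$ and concave in $y$. This operator is monotone. We write
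\[
\overline\phi(x)=\max_{y\in\Y}\phi(x,y)\ ,\qquad\underline\phi(y)=\min_{x\in\X}\phi(x,y)\ ,\qquad\dgap(x,y)=\overline\phi(x)-\underline\phi(y)\ .
\]
The duality gap is an upper bound on $\gap(x,y)$. If the points $z_1,\dots,z_N$ have average $(\bar x,\bar y)$, then convexity and concavity give, for all $(u,v)$,
\begin{equation}
\phi(\bar x,v)-\phi(u,\bar y)\le\frac1N\sum_{t=1}^N\ip{F(z_t)}{z_t-(u,v)}\ .\label{eq:regret-gap}
\end{equation}

\paragraph*{Proximal Steps.}
For a diagonal matrix $D\succeq0$ we let $\|x\|_D^2=\sum_iD_ix_i^2$. If $x^+$ minimizes $\ip gx+\frac12\|x-x^-\|_D^2$ over a convex set that contains $u$, then
\begin{equation}
\ip g{x^+-u}\le\tfrac12\|x^--u\|_D^2-\tfrac12\|x^+-u\|_D^2-\tfrac12\|x^+-x^-\|_D^2\ .\label{eq:prox}
\end{equation}
If $0\preceq A_1\preceq\dots\preceq A_N$ and $\|w_t-u\|_\infty\le r$ for all $t$, then summation by parts gives
\begin{equation}
\sum_{t=1}^N\left(\|w_{t-1}-u\|_{A_t}^2-\|w_t-u\|_{A_t}^2\right)\le r^2\tr(A_N)\ .\label{eq:telescope}
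\end{equation}

\paragraph*{The Frank--Wolfe Method.}
Let $f$ be convex with a $\beta$-Lipschitz gradient in some norm, and let $\Y$ have diameter at most $1$ in that norm. With $O(1+\beta/\delta)$ gradient evaluations and linear minimizations, the Frank--Wolfe method finds $y\in\Y$ such that $\ip{\nabla f(y)}{y-v}\le\delta$ for all $v\in\Y$ \citep[Theorem 2]{Jag13}. We denote this point by $\operatorname{FW}(f,\delta)$.

\paragraph*{Grothendieck's Inequality.}
There is a constant $K_G<1.8$ with the following property \citep[see][]{Pis12}. If a real matrix $J$ satisfies $\|Jx\|_1\le\|x\|_\infty$ for all $x$, then for all vectors $A_i,B_j$ in a Euclidean space,
\begin{equation}
\Big|\sum_{i,j}J_{ji}\ip{A_i}{B_j}\Big|\le K_G\max_i\|A_i\|_2\max_j\|B_j\|_2\ .\label{eq:GT}
\end{equation}

\section{Adaptive Schemes for Saddle Point Problems and Variational Inequalities}\label{sec:schemes}

\subsection{Saddle Point Scheme}

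Figure~\ref{alg:saddle} gives \adasaddle{} in the normalization $L=R=1$, which is obtained by replacing $\phi(z)$ with $\phi(Rz)/(LR^2)$. Each phase restricts the $x$ player to a copy of $\X$ contracted by a factor $\alpha$, and solves the restricted game to accuracy $O(\alpha^2)$. The $y$ player is not restricted. It takes implicit steps, which we can compute because $\phi(x,\cdot)$ is a smooth concave function.

\begin{figure}[t]
\noindent\fbox{\begin{minipage}{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}
Let $c_0\in\X$, $b_0\in\Y$, $\alpha_k=\frac2{k+2}$. For $k=0,\dots,K-1$, update:
\[
(c_{k+1},\bar y_k)=\local\big(c_k+\alpha_k(\X-c_k),\ \alpha_k\big)\ ,\qquad b_{k+1}=(1-\alpha_k)b_k+\alpha_k\bar y_k\ .
\]
Return $(c_K,b_K)$.

\medskip\hrule\medskip
$\local(\X',\alpha)$: Let $N=\big\lceil\min\{\alpha^{-2},\ \alpha^{-1}\sqrt{\ln(2d/\alpha)}\}\big\rceil$.

Let $\hat x_0\in\X'$, $y_0\in\Y$, $g_0=\nabla_x\phi(\hat x_0,y_0)$, $E_0=0$, $D_0=\frac\alpha dI$. For $t=1,\dots,N$, update:
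\begin{align*}
x_t&=\arg\min_{x\in\X'}\left\{\ip{g_{t-1}}x+\tfrac12\|x-\hat x_{t-1}\|_{E_{t-1}}^2\right\}\ ,\\
y_t&=\operatorname{FW}\left(y\mapsto-\phi(x_t,y)+\tfrac12\|y-y_{t-1}\|_{D_{t-1}}^2,\ \alpha^2\right)\ ,\qquad g_t=\nabla_x\phi(x_t,y_t)\ ,\\
\hat x_t&=\arg\min_{x\in\X'}\left\{\ip{g_t}x+\tfrac12\|x-\hat x_{t-1}\|_{E_{t-1}}^2\right\}\ ,\\
E_{t,i}^2&=E_{t-1,i}^2+(g_{t,i}-g_{t-1,i})^2/\alpha^2\ ,\qquad D_{t,j}^2=D_{t-1,j}^2\left(1+(y_{t,j}-y_{t-1,j})^2\right)\ .
\end{align*}
Return $\frac1N\sum_{t=1}^N(x_t,y_t)$.
\end{minipage}}
\caption{\adasaddle{} algorithm, for $L=R=1$.}
\label{alg:saddle}
\end{figure}

\paragraph*{Convergence Guarantees for \adasaddle{}.}
All constants in the following theorem are absolute.

\begin{thm}\label{thm:saddle}
Let $\phi\colon\R^d\to\R$ be convex-concave with an $L$-smooth operator $F$, and let $\X,\Y$ be compact convex sets of $\ell_\infty$ diameter at most $R$. For every $K\ge1$, the algorithm in Figure~\ref{alg:saddle} makes $O\big(K^4\min\{K,\sqrt{\ln(dK)}\}\big)$ queries and returns a point with
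\[
\dgap(c_K,b_K)\le O\left(\frac{LR^2}K\right)\ .
\]
\end{thm}

The theorem assumes that $\phi$ is defined on all of $\R^d$. When $\dom$ is a box, it is enough for $\phi$ to be defined on $\dom$, at the cost of one logarithmic factor (Remark~\ref{rem:box}).

\subsection{Matrix Scheme}\label{sec:matrix-scheme}

Now let $x$ and $y$ be symmetric matrices, and view $z=(x,y)$ as a block diagonal $d\times d$ matrix. We measure diameters in the spectral norm $\|\cdot\|$ and replace \eqref{eq:smooth} by $\|F(z)-F(z')\|_{\mathrm{tr}}\le L\|z-z'\|$, where $\|\cdot\|_{\mathrm{tr}}$ is the trace norm. This also covers rectangular matrices. We identify $x$ with $\left(\begin{smallmatrix}0&x\\x^\top&0\end{smallmatrix}\right)$ and let $\phi$ read only the upper right block, which increases neither $R$ nor $L$.

We make three changes to \local{}. We let $\|u\|_D^2=\tr(Du^2)$ for $D\succeq0$, and we assume that the corresponding proximal steps can be computed. We take $N=\lceil1/\alpha\rceil$. Finally, both players use a matrix form of the movement rule, with $E_0=\frac1dI$, $D_0=\frac\alpha dI$ and
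\begin{equation}
E_t=E_{t-1}+\frac1{2\alpha^2}E_{t-1}^{1/2}(x_t-\hat x_t)^2E_{t-1}^{1/2}\ ,\qquad D_t=D_{t-1}+\frac12D_{t-1}^{1/2}(y_t-y_{t-1})^2D_{t-1}^{1/2}\ .\label{eq:matrix-rule}
\end{equation}

\begin{thm}\label{thm:matrix}
Let $\phi$ be convex-concave on all pairs of symmetric matrices, with an operator that is $L$-smooth in the spectral norm. Let $\X,\Y$ be compact convex sets of spectral diameter at most $R$. The matrix version of \adasaddle{} makes $O(K^4)$ queries and returns a point with
\[
\dgap(c_K,b_K)\le O\left(\frac{LR^2\ln^3(dK)}K\right)\ .
\]
\end{thm}

\subsection{Variational Inequalities}

Let $Q$ be the smallest axis-parallel box that contains $\dom$. For an operator $F$ on $Q$, let
\[
\omega(h)=\sup\left\{\|F(z)-F(z')\|_1\ :\ z,z'\in Q,\ \|z-z'\|_\infty\le h\right\}\ .
\]
The algorithm in Figure~\ref{alg:trim} is a per-coordinate method that discards any entry of the operator that is unusually large compared with the history of its coordinate. It does not know $\omega$.

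\begin{figure}[t]
\noindent\fbox{\begin{minipage}{\dimexpr\textwidth-2\fboxsep-2\fboxrule\relax}
Let $x_0\in\dom$, $g_0=F(x_0)$, $x_1\in\arg\min_{x\in\dom}\ip{g_0}x$, $H_0=0$. For $t=1,\dots,T$, update:
\begin{align*}
e_t&=F(x_t)-g_0\ ,\qquad H_{t,i}=H_{t-1,i}+|e_{t,i}|\ ,\qquad D_{t,i}=H_{t,i}/(RT^{1/4})\ ,\\
\tilde e_{t,i}&=e_{t,i}\ \text{ if }|e_{t,i}|\le H_{t,i}/\sqrt T\ ,\quad\text{and }\tilde e_{t,i}=0\text{ otherwise}\ ,\\
x_{t+1}&=\arg\min_{x\in\dom}\left\{\ip{g_0+\tilde e_t}x+\tfrac12\|x-x_t\|_{D_t}^2\right\}\ .
\end{align*}
Return $\bar x=\frac1T\sum_{t=1}^Tx_t$.
\end{minipage}}
\caption{\trimgrad{} algorithm.}
\label{alg:trim}
\end{figure}

\paragraph*{Convergence Guarantees for \trimgrad{}.}
A single bound covers all moduli of continuity.

\begin{thm}\label{thm:vi}
Let $F$ be monotone and bounded on $Q$, and let $T\ge3$. The algorithm in Figure~\ref{alg:trim} makes $T+1$ queries and returns a point with
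\[
\gap(\bar x)\le O\left(R\cdot\omega\left(\frac R{\ln T}\right)\right)\ .
\]
The constant is absolute. In particular, the gap is $O(LR^2/\ln T)$ if $F$ is $L$-smooth, and it is $O(LR^{1+\nu}/\ln^\nu T)$ if $\omega(h)\le Lh^\nu$.
\end{thm}

\paragraph*{Lower Bounds.}
A logarithmic rate cannot be avoided.

\begin{thm}\label{thm:lower}
There are absolute constants $c,C>0$ such that the following holds. Let $T\ge3$, $d\ge CT^3\ln^4T$, $\dom=[-1,1]^d$ and $L>0$. Consider any randomized algorithm that makes $T$ queries and outputs $\hat z\in\dom$.
\begin{enumerate}
\item[(a)] There is an $L$-smooth monotone operator on $\R^d$ for which $\gap(\hat z)\ge cL/\ln^2T$ with probability at least $1/2$.
\item[(b)] For every $\nu\in(0,1)$, there is a monotone operator on $\dom$ with $\omega(h)\le Lh^\nu$ for which $\gap(\hat z)\ge c(1-\nu)L/\ln^\nu T$ with probability at least $1/2$.
\end{enumerate}
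\end{thm}

For example, take $L=1$ and let the target accuracy be a small constant times $1/\ln^2d$. Then $\operatorname{polylog}(d)$ queries suffice for convex-concave functions on the cube, while monotone operators require $\widetilde\Omega(d^{1/3})$.

\section{Analysis of \adasaddle{} for Smooth Functions}\label{sec:saddle}

We assume $L=R=1$. We begin with two lemmas about an arbitrary sequence $z_1,\dots,z_N$ with average $\bar z$. For $t\ge2$ we write $\Delta z_t=z_t-z_{t-1}$ and $\Delta F_t=F(z_t)-F(z_{t-1})$. We let
\[
V=\sum_{t=1}^N\ip{F(z_t)}{z_t-\bar z}=\sum_{t=1}^N\ip{F(z_t)-F(\bar z)}{z_t-\bar z}\ge0\ .
\]
The first lemma compares the whole sequence with one random point near $\bar z$. It holds in any norm.

\begin{lem}\label{lem:compare}
Let $F$ be monotone and $1$-Lipschitz from a norm $\|\cdot\|$ to its dual, on a convex set containing the $z_t$. Let $\varepsilon_2,\dots,\varepsilon_N\in[-1,1]$ be random variables, and let $\xi$ be a bounded random vector such that $\bar z+\xi$ lies in that set. Suppose that all of them have mean zero, and let $\Psi=F(\bar z+\xi)-F(\bar z)$. Then
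\[
\sum_{t=2}^N\E\left[\varepsilon_t\ip{\Delta F_t}\xi\right]\le2V+2N\,\E\|\xi\|^2-\sum_{t=2}^N\E\left[\varepsilon_t\ip\Psi{\Delta z_t}\right]\ .
\]
\end{lem}

\begin{proof}
Monotonicity at the points $z_t$ and $\bar z+\xi$, together with $\ip\Psi\xi\le\|\xi\|^2$, gives
\[
\ip{F(z_t)-F(\bar z)}\xi\le\ip{F(z_t)-F(\bar z)}{z_t-\bar z}+\|\xi\|^2-\ip\Psi{z_t-\bar z}\ .
\]
Set $\varepsilon_1=\varepsilon_{N+1}=0$ and $\lambda_t=2+\varepsilon_t-\varepsilon_{t+1}\ge0$. For any numbers $s_t$,
\[
\sum_{t=1}^N\lambda_ts_t=2\sum_{t=1}^Ns_t+\sum_{t=2}^N\varepsilon_t(s_t-s_{t-1})\ .
\]
We multiply the $t$-th inequality by $\lambda_t$, sum, and take expectations. The claim follows from $\E\xi=0$, $\E\lambda_t=2$, $\sum_t\lambda_t=2N$ and $\sum_t(z_t-\bar z)=0$, applied to the four terms in this order.
\end{proof}

\begin{lem}[Grothendieck inequality for monotone operators]\label{lem:grothendieck}
Let $\theta>0$. Let $F$ be monotone and $1$-smooth on an open convex set that contains the $z_t$ and $\bar z+[-\theta,\theta]^d$. Define
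\[
S=\sum_{i=1}^d\Big(\sum_{t=2}^N\Delta F_{t,i}^2\Big)^{1/2}\ ,\qquad\sigma=\max_{i\in[d]}\Big(\sum_{t=2}^N\Delta z_{t,i}^2\Big)^{1/2}\ .
\]
Then
\[
S\le5\sigma+\frac{11}2\left(\frac V\theta+N\theta\right)\ .
\]
In particular, if $F$ is monotone and $1$-smooth on $\R^d$, then $S\le5\sigma+11\sqrt{NV}$.
\end{lem}

For a skew-symmetric linear operator we have $V=0$, and the lemma is \eqref{eq:GT} up to the constant.

\begin{proof}
We may assume $N\ge2$. Choose $v_2,\dots,v_N\in\R^d$ such that $\sum_tv_{t,i}^2=1$ for each $i$, $v_{t,i}\Delta F_{t,i}\ge0$ for all $t$ and $i$, and $S=\sum_t\ip{\Delta F_t}{v_t}$. Let $\gamma_2,\dots,\gamma_N$ be independent standard Gaussians. We apply Lemma~\ref{lem:compare} with
\[
\varepsilon_t=\sin\gamma_t\ ,\qquad\xi_i=\theta\sin\zeta_i\ ,\qquad\text{where }\zeta_i=\sum_t\gamma_tv_{t,i}\ .
\]
The variables $\zeta_i\mp\gamma_t$ are Gaussian with variance $2\mp2v_{t,i}$. Hence
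\[
\E[\varepsilon_t\xi_i]=\frac\theta2\,\E\left[\cos(\zeta_i-\gamma_t)-\cos(\zeta_i+\gamma_t)\right]=\frac\theta e\sinh(v_{t,i})\ .
\]
Since $\sinh(v)/v\ge1$, the left-hand side in Lemma~\ref{lem:compare} is at least $\theta S/e$.

Next we show that the last term in Lemma~\ref{lem:compare} satisfies
\begin{equation}
\Big|\sum_{t=2}^N\E\left[\varepsilon_t\ip\Psi{\Delta z_t}\right]\Big|\le K_G\theta\sigma\ .\label{eq:cross}
\end{equation}
Convolution with a narrow kernel preserves $1$-smoothness and approximates $F$ uniformly on $\bar z+[-\theta,\theta]^d$. It therefore suffices to prove \eqref{eq:cross} when $F$ is continuously differentiable. Let
\[
h(s)=e^{s^2/2}\int_s^\infty\sin(u)e^{-u^2/2}\,du\ .
\]
This function is even, and $|h|\le1$ because $|\sin u|\le u$ for $u\ge0$. Integration by parts gives $\E[\sin(\gamma)\psi(\gamma)]=\E[h(\gamma)\psi'(\gamma)]$ for a standard Gaussian $\gamma$ and a Lipschitz function $\psi$. Let $J$ be the Jacobian of $F$ at $\bar z+\xi$. Applying the identity to each $\gamma_t$, we obtain
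\[
\sum_t\E\left[\varepsilon_t\ip\Psi{\Delta z_t}\right]=\theta\,\E\sum_{i,j}J_{ji}\ip{A_i}{B_j}\ ,\quad\text{where }A_i=\big(v_{t,i}\cos\zeta_i\big)_t\ ,\ B_j=\big(h(\gamma_t)\Delta z_{t,j}\big)_t\ .
\]
For every outcome, $\|A_i\|_2\le1$, $\|B_j\|_2\le\sigma$, and $J$ has norm at most $1$ from $\ell_\infty$ to $\ell_1$. Thus \eqref{eq:GT} gives \eqref{eq:cross}.

Altogether, $\theta S/e\le2V+2N\theta^2+K_G\theta\sigma$. The lemma follows from $eK_G<5$ and $2e<11/2$.
\end{proof}

We now fix one call to $\local(\X',\alpha)$, where $\X'\subseteq\X$ has diameter at most $\alpha\le1$. Note that $\alpha^{-1}\le N\le2\alpha^{-2}$. We let $z_t=(x_t,y_t)$ and
\[
\reg=\max_{w\in\X'\times\Y}\sum_{t=1}^N\ip{F(z_t)}{z_t-w}\ ,\qquad S_x=\sum_i\Big(\sum_{t=1}^N(g_{t,i}-g_{t-1,i})^2\Big)^{1/2}=\alpha\tr(E_N)\ .
\]
Taking $w=\bar z$ shows that $\reg\ge V\ge0$.

\begin{lem}\label{lem:regret}
We have $\reg+\frac12\tr(D_N)\le2\alpha S_x+2N\alpha^2$.
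\end{lem}

\begin{proof}
Let $u\in\X'$ and $v\in\Y$. We write
\[
\ip{g_t}{x_t-u}=\ip{g_t-g_{t-1}}{x_t-\hat x_t}+\ip{g_{t-1}}{x_t-\hat x_t}+\ip{g_t}{\hat x_t-u}
\]
and apply \eqref{eq:prox} to the last two terms. Summing and using \eqref{eq:telescope},
\begin{equation}
\sum_{t=1}^N\ip{g_t}{x_t-u}\le\frac{\alpha^2}2\tr(E_N)+\sum_{t=1}^N\left(\ip{g_t-g_{t-1}}{x_t-\hat x_t}-\frac12\|x_t-\hat x_t\|_{E_{t-1}}^2\right)\ .\label{eq:xregret}
\end{equation}
Replacing $E_{t-1}$ by $E_t$ in the last term costs at most $\frac{\alpha^2}2\tr(E_N)$ in total. After this replacement the sum is at most
\[
\sum_i\sum_t\frac{(g_{t,i}-g_{t-1,i})^2}{2E_{t,i}}=\frac{\alpha^2}2\sum_i\sum_t\frac{E_{t,i}^2-E_{t-1,i}^2}{E_{t,i}}\le\alpha^2\tr(E_N)\ ,
\]
where terms with $E_{t,i}=0$ are zero. Hence the right-hand side of \eqref{eq:xregret} is at most $2\alpha S_x$.

Let $h_t=-\nabla_y\phi(z_t)$. The Frank--Wolfe guarantee reads $\ip{h_t+D_{t-1}(y_t-y_{t-1})}{y_t-v}\le\alpha^2$, which is \eqref{eq:prox} with an additive error of $\alpha^2$. By \eqref{eq:telescope},
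\begin{equation}
\sum_{t=1}^N\ip{h_t}{y_t-v}\le N\alpha^2+\frac12\tr(D_N)-\frac12\sum_{t=1}^N\|y_t-y_{t-1}\|_{D_{t-1}}^2\ .\label{eq:yregret}
\end{equation}
Since $\sqrt{1+s}\le1+s/2$, the update rule gives $\tr(D_t)-\tr(D_{t-1})\le\frac12\|y_t-y_{t-1}\|_{D_{t-1}}^2$. The right-hand side of \eqref{eq:yregret} is therefore at most $N\alpha^2+\tr(D_0)-\frac12\tr(D_N)$. Finally, $\tr(D_0)\le\alpha\le N\alpha^2$.
\end{proof}

The movement rule ensures that no coordinate of $y$ moves much in total.

\begin{lem}\label{lem:movement}
The sequence $z_1,\dots,z_N$ has $\sigma\le3N\alpha$.
\end{lem}

\begin{proof}
The coordinates of $x$ contribute at most $\sqrt N\alpha$. If $N\ge\alpha^{-2}$, the coordinates of $y$ contribute at most $\sqrt N\le N\alpha$.

Otherwise $N<\alpha^{-2}$, and then $N^2\alpha^2\ge\ln(2d/\alpha)$. Smoothness gives $\|g_t-g_{t-1}\|_1\le1$, so $S_x\le N$. By Lemma~\ref{lem:regret} and $\reg\ge0$, we get $\tr(D_N)\le8N\alpha$, and hence $D_{N,j}/D_{0,j}\le8Nd\le(2d/\alpha)^2$. Since $s\le2\ln(1+s)$ on $[0,1]$,
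\[
\sum_{t=1}^N(y_{t,j}-y_{t-1,j})^2\le4\ln\frac{D_{N,j}}{D_{0,j}}\le8\ln\frac{2d}\alpha\le8N^2\alpha^2\ .\qedhere
\]
\end{proof}

\begin{lem}\label{lem:local}
We have $\reg\le552N\alpha^2$, and \local{} makes $O(N/\alpha^2)$ queries.
\end{lem}

\begin{proof}
We apply Lemma~\ref{lem:grothendieck} with $\theta=22\alpha$. Using Lemma~\ref{lem:movement} and $\|g_1-g_0\|_1\le1\le N\alpha$,
\[
S_x\le1+S\le N\alpha+15N\alpha+\frac V{4\alpha}+121N\alpha\le137N\alpha+\frac{\reg}{4\alpha}\ .
\]
Substituting this into Lemma~\ref{lem:regret} and rearranging gives $\reg+\tr(D_N)\le552N\alpha^2$. In particular $\tr(D_t)=O(1)$ for all $t$. Each function passed to $\operatorname{FW}$ thus has an $O(1)$-smooth gradient, and each call makes $O(\alpha^{-2})$ queries.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:saddle}]
Let $x\in\X$. By \eqref{eq:regret-gap}, Lemma~\ref{lem:local} and convexity,
\[
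\overline\phi(c_{k+1})-552\alpha_k^2\le\phi\big((1-\alpha_k)c_k+\alpha_kx,\ \bar y_k\big)\le(1-\alpha_k)\overline\phi(c_k)+\alpha_k\phi(x,\bar y_k)\ .
\]
We minimize over $x$. Since $\underline\phi$ is concave, $\underline\phi(b_{k+1})\ge(1-\alpha_k)\underline\phi(b_k)+\alpha_k\underline\phi(\bar y_k)$. Subtracting,
\begin{equation}
\dgap(c_{k+1},b_{k+1})\le(1-\alpha_k)\dgap(c_k,b_k)+552\alpha_k^2\ .\label{eq:outer}
\end{equation}
As $\alpha_0=1$, induction gives $\dgap(c_K,b_K)\le4\cdot552/(K+2)$. In every phase, $\alpha_k^{-1}\le K$ and $N=O\big(K\min\{K,\sqrt{\ln(dK)}\}\big)$. The query bound now follows from Lemma~\ref{lem:local}.
\end{proof}

\begin{rem}\label{rem:box}
Suppose that $\dom$ is a box and that $\phi$ is convex-concave and smooth only on $\dom$. After rescaling, $\dom=[0,1]^d$ and $L=1$. Let $o$ be the center of $\dom$, let $\epsilon\le1/2$, and define
\[
\tilde\phi(z)=\phi\big(z-\epsilon(z-o)\big)+\epsilon\ip{\nabla\phi(o)}{z-o}\ .
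\]
Then $|\tilde\phi-\phi|\le\epsilon/4$ on $\dom$, and $\tilde\phi$ is convex-concave with a $1$-smooth operator on the open $\epsilon/2$-neighborhood of $\dom$. We run \adasaddle{} on $\tilde\phi$ with the constant value $\alpha_k=\epsilon/50$. Lemma~\ref{lem:local} still holds, because it uses Lemma~\ref{lem:grothendieck} only with $\theta=22\alpha_k<\epsilon/2$. We start at a minimizer of $\ip{F(o)}z$ over $\dom$, where the duality gap is at most $1$ by \eqref{eq:regret-gap}. By \eqref{eq:outer}, the gap is $O(\epsilon)$ after $O(\epsilon^{-1}\ln(1/\epsilon))$ phases.
\end{rem}

\section{Analysis of \trimgrad{} for Monotone Operators}\label{sec:trim}

We rescale so that $R=1$, and we write $Q=\prod_i[l_i,r_i]$. Let $F_0=F-g_0$ and $G=\omega(1)$. The operator $F_0$ is monotone and satisfies $\|F_0\|_1\le G$ on $Q$. Subdividing segments shows that $\omega(kh)\le k\,\omega(h)$ for all positive integers $k$.

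The regret on the trimmed vectors is small by a standard argument.

\begin{lem}\label{lem:trim-regret}
For every $w\in\dom$, we have $\sum_{t=1}^T\ip{g_0+\tilde e_t}{x_t-w}\le GT^{3/4}$.
\end{lem}

\begin{proof}
By \eqref{eq:prox} and \eqref{eq:telescope}, the sum is at most
\[
\frac12\tr(D_T)+\ip{g_0}{x_1-x_{T+1}}+\sum_{t=1}^T\left(\ip{\tilde e_t}{x_t-x_{t+1}}-\frac12\|x_t-x_{t+1}\|_{D_t}^2\right)\ .
\]
The first term is at most $\frac12GT^{3/4}$. The second is non-positive by the choice of $x_1$. By the trimming rule, each summand is at most $\sum_i\tilde e_{t,i}^2/(2D_{t,i})\le\frac12T^{-1/4}\|e_t\|_1\le\frac12GT^{-1/4}$.
\end{proof}

The discarded entries may have a large total mass. To handle them, we let the comparator depend on $t$, in such a way that it varies slowly along an expander on the set of rounds.

There are absolute constants $q\ge3$ and $c_0>0$ such that, for every $T$, some graph on $[T]$ has maximum degree at most $q$ and has at least $c_0|U|$ edges leaving each set $U$ with $|U|\le T/2$ \citep[see][]{HLW06}. Summing over level sets shows that a real function on the vertices satisfies $\sum_t|f_t-\operatorname{median}(f)|\le c_0^{-1}\sum_{s\sim t}|f_s-f_t|$, where $s\sim t$ ranges over the edges. Replacing the median by the mean costs a factor of $2$. Hence any vectors $f_1,\dots,f_T\in\R^d$ with average $\bar f$ satisfy
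\begin{equation}
\frac1T\sum_{t=1}^T\|f_t-\bar f\|_1\le\frac q{c_0}\max_{s\sim t}\|f_s-f_t\|_1\ .\label{eq:poincare}
\end{equation}

Lemma~\ref{lem:trim-regret} implies $\gap(\bar x)\le3G$, which proves Theorem~\ref{thm:vi} when $T<q^4$. From now on we assume $T\ge q^4$, and we set
\[
\ell=\left\lfloor\tfrac14\log_qT\right\rfloor\ge1\ ,\qquad\eta=2T^{-3/4}\big(1+\sqrt T\ln T\big)\ .
\]

\begin{lem}\label{lem:comparators}
For every $w\in\dom$, there are a relabeling of the expander and points $w_1,\dots,w_T\in Q$ such that:
\begin{enumerate}
\item[(i)] $\|w_s-w_t\|_\infty\le1/\ell$ for every edge $s\sim t$;
\item[(ii)] $\big\|\frac1T\sum_tw_t-w\big\|_\infty\le\eta$;
\item[(iii)] $\sum_t\ip{e_t}{x_t-w_t}\le\sum_t\ip{\tilde e_t}{x_t-w}+2\eta GT$.
\end{enumerate}
\end{lem}

\begin{proof}
Call a pair $(t,i)$ \emph{early} if $H_{t,i}\le H_{T,i}/T$. The sum of $|e_{t,i}|$ over all early pairs is at most $\sum_iH_{T,i}/T\le G$. Let $A_i$ be the set of rounds $t$ such that $\tilde e_{t,i}\ne e_{t,i}$ and $(t,i)$ is not early. In each such round, $H_{t-1,i}<(1-T^{-1/2})H_{t,i}$. Therefore $|A_i|\le1+\sqrt T\ln T$. We split $A_i$ into $A_i^+$ and $A_i^-$ according to the sign of $e_{t,i}$.

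We relabel the vertices by a uniformly random permutation and define
\[
\chi_{t,i}^\pm=\max\left\{0,\ 1-\frac{\dist(t,A_i^\pm)}\ell\right\}\ ,\qquad w_{t,i}=w_i+\chi_{t,i}^+(r_i-w_i)+\chi_{t,i}^-(l_i-w_i)\ .
\]
Here $w_i$ is the $i$-th coordinate of $w$, $\dist$ is the graph distance, and the distance to the empty set is infinite. The two corrections have opposite signs, so $w_t\in Q$. Property (i) holds because $r_i-l_i\le1$. At most $q^\ell\le T^{1/4}$ vertices lie at distance less than $\ell$ from any given vertex. Thus $w_{t,i}\ne w_i$ for at most $|A_i|T^{1/4}\le\eta T$ values of $t$, which gives (ii).

For (iii), consider the difference $e_{t,i}(x_{t,i}-w_{t,i})-\tilde e_{t,i}(x_{t,i}-w_i)$. It is always at most $|e_{t,i}|$. Suppose that $(t,i)$ is not early and that $\dist(t,A_i\setminus\{t\})\ge\ell$. If $t\notin A_i$, then $w_{t,i}=w_i$ and $\tilde e_{t,i}=e_{t,i}$, so the difference is zero. If $t\in A_i^+$, then $w_{t,i}=r_i$ and $\tilde e_{t,i}=0$, so the difference is non-positive. The case $t\in A_i^-$ is symmetric.

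The distance condition fails with probability at most $|A_i|T^{1/4}/(T-1)\le\eta$. The expected sum of all the differences is therefore at most $G+\eta GT\le2\eta GT$, and some permutation satisfies (iii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:vi}]
Fix $u\in\dom$ and apply Lemma~\ref{lem:comparators} to $w=(\bar x+u)/2$. Let $f_t=F_0(w_t)$. By (i) and \eqref{eq:poincare},
\[
\delta:=\frac1T\sum_t\|f_t-\bar f\|_1\le\frac q{c_0}\,\omega(1/\ell)\ .
\]
We use monotonicity at the pairs $(u,w_t)$ and $(x_t,w_t)$. Together with (ii), this gives
\begin{align*}
\ip{F_0(u)}{w-u}&\le\frac1T\sum_t\ip{f_t}{w_t-u}+\eta G\le\ip{\bar f}{w-u}+\delta+2\eta G\ ,\\
\ip{\bar f}{\bar x-w}&\le\frac1T\sum_t\ip{f_t}{x_t-w_t}+\delta+\eta G\le\frac1T\sum_t\ip{e_t}{x_t-w_t}+\delta+\eta G\ .
\end{align*}
Since $w-u=\bar x-w$, the two inequalities can be chained. We then apply (iii), add $\ip{g_0}{w-u}=\ip{g_0}{\bar x-w}$ to both sides, and use Lemma~\ref{lem:trim-regret}:
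\[
\frac12\ip{F(u)}{\bar x-u}\le\frac1T\sum_t\ip{g_0+\tilde e_t}{x_t-w}+2\delta+5\eta G\le GT^{-1/4}+2\delta+5\eta G\ .
\]
We have $G\le\ell\,\omega(1/\ell)$ and $\ell(T^{-1/4}+\eta)=O(1)$. The right-hand side is thus $O(\omega(1/\ell))=O(\omega(1/\ln T))$.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem[Bach and Levy(2019)]{BL19}
F.~Bach and K.~Y. Levy. A universal algorithm for variational inequalities adaptive to smoothness and noise. In \emph{COLT}, 2019.

\bibitem[Burachik et~al.(1999)]{BSS99}
R.~S. Burachik, C.~A. Sagastiz\'abal, and B.~F. Svaiter. $\varepsilon$-Enlargements of maximal monotone operators: theory and applications. In \emph{Reformulation: Nonsmooth, Piecewise Smooth, Semismooth and Smoothing Methods}. Kluwer, 1999.

\bibitem[Diakonikolas and Guzm\'an(2020)]{DG20}
J.~Diakonikolas and C.~Guzm\'an. Lower bounds for parallel and randomized convex optimization. \emph{Journal of Machine Learning Research}, 21, 2020.

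\bibitem[Doikov and Nesterov(2020)]{DN20}
N.~Doikov and Yu.~Nesterov. Affine-invariant contracting-point methods for convex optimization. arXiv:2009.08894, 2020.

\bibitem[Duchi et~al.(2011)]{DHS11}
J.~Duchi, E.~Hazan, and Y.~Singer. Adaptive subgradient methods for online learning and stochastic optimization. \emph{Journal of Machine Learning Research}, 12, 2011.

\bibitem[Ene and Nguyen(2020)]{EN20}
A.~Ene and H.~L. Nguyen. Adaptive and universal algorithms for variational inequalities with optimal convergence. arXiv:2010.07799, 2020.

\bibitem[Ene et~al.(2020)]{ENV20}
A.~Ene, H.~L. Nguyen, and A.~Vladu. Adaptive gradient methods for constrained convex optimization and variational inequalities. arXiv:2007.08840, 2020.

\bibitem[Gidel et~al.(2017)]{GJL17}
G.~Gidel, T.~Jebara, and S.~Lacoste-Julien. Frank-Wolfe algorithms for saddle point problems. In \emph{AISTATS}, 2017.

\bibitem[Gupta et~al.(2018)]{GKS18}
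V.~Gupta, T.~Koren, and Y.~Singer. Shampoo: preconditioned stochastic tensor optimization. In \emph{ICML},~2018.

\bibitem[Guzm\'an and Nemirovski(2015)]{GN15}
C.~Guzm\'an and A.~Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. \emph{Journal of Complexity}, 31, 2015.

\bibitem[H\'ajek(1998)]{Haj98}
P.~H\'ajek. Smooth functions on $c_0$. \emph{Israel Journal of Mathematics}, 104, 1998.

\bibitem[Hoory et~al.(2006)]{HLW06}
S.~Hoory, N.~Linial, and A.~Wigderson. Expander graphs and their applications. \emph{Bulletin of the AMS}, 43, 2006.

\bibitem[Jaggi(2013)]{Jag13}
M.~Jaggi. Revisiting Frank-Wolfe: projection-free sparse convex optimization. In \emph{ICML}, 2013.

\bibitem[Jambulapati and Tian(2023)]{JT23}
A.~Jambulapati and K.~Tian. Revisiting area convexity: faster box-simplex games and spectrahedral generalizations. arXiv:2303.15627, 2023.

\bibitem[Juditsky and Nemirovski(2016)]{JN16}
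A.~Juditsky and A.~Nemirovski. Solving variational inequalities with monotone operators on domains given by linear minimization oracles. \emph{Mathematical Programming}, 156, 2016.

\bibitem[Linial et~al.(1995)]{LLR95}
N.~Linial, E.~London, and Y.~Rabinovich. The geometry of graphs and some of its algorithmic applications. \emph{Combinatorica}, 15, 1995.

\bibitem[Loginov et~al.(2026)]{LGD26}
T.~Loginov, A.~Gasnikov, Y.~Dorn, A.~Shestakov, N.~Tupitsa, O.~Osmanov, and D.~Dvinskikh. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.

\bibitem[McMahan and Streeter(2010)]{MS10}
H.~B. McMahan and M.~Streeter. Adaptive bound optimization for online convex optimization. In \emph{COLT}, 2010.

\bibitem[Mohri and Yang(2016)]{MY16}
M.~Mohri and S.~Yang. Accelerating online convex optimization via adaptive prediction. In \emph{AISTATS}, 2016.

\bibitem[Nemirovski(2004)]{Nem04}
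A.~Nemirovski. Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems. \emph{SIAM Journal on Optimization}, 15, 2004.

\bibitem[Nemirovski et~al.(2010)]{NOR10}
A.~Nemirovski, S.~Onn, and U.~G. Rothblum. Accuracy certificates for computational problems with convex structure. \emph{Mathematics of Operations Research}, 35, 2010.

\bibitem[Ouyang and Xu(2021)]{OX21}
Y.~Ouyang and Y.~Xu. Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems. \emph{Mathematical Programming}, 185, 2021.

\bibitem[Pisier(2012)]{Pis12}
G.~Pisier. Grothendieck's theorem, past and present. \emph{Bulletin of the AMS}, 49, 2012.

\bibitem[Rakhlin and Sridharan(2013)]{RS13}
A.~Rakhlin and K.~Sridharan. Optimization, learning, and games with predictable sequences. In \emph{NeurIPS}, 2013.

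\bibitem[Sherman(2017)]{She17}
J.~Sherman. Area-convexity, $\ell_\infty$ regularization, and undirected multicommodity flow. In \emph{STOC}, 2017.

\bibitem[Tropp(2016)]{Tro16}
J.~A. Tropp. The expected norm of a sum of independent random matrices: an elementary approach. In \emph{High Dimensional Probability VII}. Birkh\"auser, 2016.

\bibitem[Vyas and Bullins(2026)]{VB26}
A.~Vyas and B.~Bullins. Beyond first-order methods for $\ell_p$-structured non-monotone variational inequalities. arXiv:2603.13491, 2026.

\bibitem[Xie et~al.(2025)]{XWWL25}
S.~Xie, T.~Wang, B.~Wu, and Z.~Li. A tale of two geometries: adaptive optimizers and non-Euclidean descent. arXiv:2511.20584, 2025.

\end{thebibliography}

\appendix

\section{Analysis of \adasaddle{} in the Spectral Norm}\label{sec:matrix}

We first show that the rule \eqref{eq:matrix-rule} bounds the total movement. An inequality of the same type appears in \citep{XWWL25}. We include a proof of the form that we need.

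\begin{lem}\label{lem:matrix-movement}
Let $D_0$ be a positive multiple of $I$, and let $D_t=D_{t-1}+D_{t-1}^{1/2}A_tD_{t-1}^{1/2}$ with $0\preceq A_t\preceq I$. If $D_N\preceq MD_0$ and $M\ge e^2$, then $\|\sum_{t=1}^NA_t\|=O(\ln^2M)$.
\end{lem}

\begin{proof}
We may assume $D_0=I$. Let $B_t=D_t-D_{t-1}$ and $G_t(s)=(sI+D_t)^{-1}$ for $s>0$. Since $B_t\preceq D_{t-1}$, the matrix $Z=G_{t-1}^{1/2}B_tG_{t-1}^{1/2}$ satisfies $0\preceq Z\preceq I$. Hence
\[
G_{t-1}-G_t=G_{t-1}^{1/2}Z(I+Z)^{-1}G_{t-1}^{1/2}\succeq\tfrac12G_{t-1}B_tG_{t-1}\ .
\]
Let $\mu=1/\ln M\le1/2$ and $w(s)=\max\{s^\mu,s^{-\mu}\}$, so that $\int_0^\infty\frac{ds}{s\,w(s)}=2/\mu$. We use the identity $D_{t-1}^{-1/2}=\frac1\pi\int_0^\infty s^{-1/2}G_{t-1}(s)\,ds$ and Cauchy--Schwarz. For a unit vector $u$,
\[
u^\top A_tu=\big\|B_t^{1/2}D_{t-1}^{-1/2}u\big\|_2^2\le\frac2{\pi^2\mu}\int_0^\infty w(s)\,u^\top G_{t-1}B_tG_{t-1}u\,ds\le\frac4{\pi^2\mu}\int_0^\infty w(s)\,u^\top(G_{t-1}-G_t)u\,ds\ .
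\]
Summing over $t$,
\[
\sum_tu^\top A_tu\le\frac4{\pi^2\mu}\int_0^\infty w(s)\left(\frac1{s+1}-\frac1{s+M}\right)ds\ .
\]
The intervals $[0,1]$, $[1,M]$ and $[M,\infty)$ contribute at most $2$, $e\ln M$ and $2e$ to the integral.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matrix}]
We assume $L=R=1$, fix one call to \local{}, and keep the notation of Section~\ref{sec:saddle}. Now $1\le N\alpha\le2$. Let $\Lambda=\ln(2d/\alpha)$.

The form $\|u\|_D^2=\tr(Du^2)$ is a positive semidefinite quadratic form, and it is at most $\tr(D)\|u\|^2$. The sequences $E_t$ and $D_t$ are increasing in the semidefinite order. Thus \eqref{eq:prox}, \eqref{eq:telescope}, \eqref{eq:xregret} and \eqref{eq:yregret} remain valid. By \eqref{eq:matrix-rule},
\[
\tfrac12\|x_t-\hat x_t\|_{E_{t-1}}^2=\alpha^2\tr(E_t-E_{t-1})\ ,\qquad\tfrac12\|y_t-y_{t-1}\|_{D_{t-1}}^2=\tr(D_t-D_{t-1})\ .
\]
Let $P=\sum_{t=1}^N\ip{g_t-g_{t-1}}{x_t-\hat x_t}$. Adding \eqref{eq:xregret} and \eqref{eq:yregret},
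\begin{equation}
\reg+\frac{\alpha^2}2\tr(E_N)+\frac12\tr(D_N)\le P+\alpha^2\tr(E_0)+N\alpha^2+\tr(D_0)\le P+4\alpha\ .\label{eq:matrix-regret}
\end{equation}
Each term of $P$ is at most $\alpha$, so $P\le2$. Since $\reg\ge0$, we get $\tr(E_N)\le12/\alpha^2$ and $\tr(D_N)\le12$.

Let $v_t=(x_t-\hat x_t,0)$. We apply Lemma~\ref{lem:matrix-movement} to both sequences with $M=12d/\alpha^2$. Together with $\sum_{t\ge2}\|x_t-x_{t-1}\|^2\le N\alpha^2\le2$, this gives
\[
\Big\|\sum_{t=2}^Nv_t^2\Big\|=O(\alpha^2\Lambda^2)\ ,\qquad\Big\|\sum_{t=2}^N\Delta z_t^2\Big\|=O(\Lambda^2)\ .
\]
Let $\varepsilon_t$ be independent uniform signs. The matrix Khintchine inequality states that symmetric $d\times d$ matrices $A_t$ satisfy $\E\|\sum_t\varepsilon_tA_t\|^2\le O(\ln d)\|\sum_tA_t^2\|$ \citep{Tro16}. We apply Lemma~\ref{lem:compare} with $\xi=4\sum_{t\ge2}\varepsilon_tv_t$. Using $\|\Psi\|_{\mathrm{tr}}\le\|\xi\|$ and Cauchy--Schwarz,
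\[
4(P-\alpha)\le4\sum_{t=2}^N\ip{\Delta F_t}{v_t}\le2V+2N\,\E\|\xi\|^2+\E\Big[\|\xi\|\,\Big\|\sum_{t=2}^N\varepsilon_t\Delta z_t\Big\|\Big]\le2\reg+O(\alpha\Lambda^3)\ .
\]
Substituting into \eqref{eq:matrix-regret}, we obtain $\reg/N=O(\alpha^2\Lambda^3)$.

Consequently \eqref{eq:outer} holds with $O(\ln^3(dK))$ in place of $552$, and the bound on the duality gap follows as before. The gradient of $\frac12\|\cdot\|_D^2$ is $\tr(D)$-Lipschitz from the spectral norm to the trace norm, and $\tr(D_t)\le12$. Each phase therefore makes $O(N/\alpha^2)=O(K^3)$ queries.
\end{proof}

\section{Lower Bounds for Monotone Operators}\label{sec:lower}

The hard operator scans the coordinates in order and spends a fixed budget on the first ones that are small. To make it smooth without revealing later coordinates, we decide how much to spend by projecting onto a thin lens in the plane.

Fix $n\ge4$, and let
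\[
\tau=\frac1{4n}\ ,\qquad\beta=\frac1{\ln(1/\tau)}<\frac12\ ,\qquad\varphi(a)=\frac{a+a^{1+\beta}}2\ .
\]
On $[0,1]$ the function $\varphi$ is convex, with $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi'\in[\frac12,2]$. The lens is the compact convex set
\[
\mathcal C=\left\{(a,g)\in[0,1]^2\ :\ g\ge\varphi(a),\ a\ge\varphi(g)\right\}\ .
\]
Its boundary consists of two arcs from $(0,0)$ to $(1,1)$. Its points satisfy
\begin{equation}
a\le2g\ ,\qquad g\le2a\ ,\qquad1-g\le2(1-a)\ .\label{eq:lens}
\end{equation}
Let $\Pi$ be the Euclidean projection onto $\mathcal C$. We have $\Pi(P)=0$ whenever $P$ has a non-positive inner product with every point of $\mathcal C$. By \eqref{eq:lens},
\begin{equation}
\Pi(P)=0\qquad\text{if }P_1\le-2|P_2|\ \text{ or }\ P_2\le-2|P_1|\ .\label{eq:polar}
\end{equation}

For $x\in\R^n$, we set $m_0=\frac12$ and define, for $k=1,\dots,n$,
\[
(a_k,g_k)=\Pi(m_{k-1}-\tau,\ -x_k)\ ,\qquad m_k=m_{k-1}-\tau-a_k\ ,\qquad F^\circ_k(x)=-g_k\ .
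\]
Note that $F^\circ_k(x)$ depends only on $x_1,\dots,x_k$. In this section, $\Delta$ denotes the difference between the values of a quantity at two inputs $x$ and $x'$.

\begin{lem}\label{lem:hard-monotone}
The operator $F^\circ$ is monotone on $\R^n$.
\end{lem}

\begin{proof}
Projections are firmly nonexpansive, so $\Delta a_k\Delta m_{k-1}-\Delta g_k\Delta x_k\ge(\Delta a_k)^2+(\Delta g_k)^2$. Since $\Delta m_k=\Delta m_{k-1}-\Delta a_k$,
\[
\Delta F^\circ_k\,\Delta x_k\ge(\Delta a_k)^2-\Delta a_k\Delta m_{k-1}\ge\tfrac12(\Delta m_k)^2-\tfrac12(\Delta m_{k-1})^2\ .
\]
The sum over $k$ telescopes, and $\Delta m_0=0$.
\end{proof}

\begin{lem}\label{lem:hard-smooth}
Let $h=\|x-x'\|_\infty$. We have $\|\Delta F^\circ\|_1=O(h\ln^2n)$. If $x,x'\in[-1,1]^n$, then we also have $\|\Delta F^\circ\|_1=O\big((h\ln n)^\nu/(1-\nu)\big)$ for all $\nu\in(0,1)$.
\end{lem}

\begin{proof}
We first describe the Jacobian $J$ of $\Pi$. The map $\Pi$ is continuously differentiable away from the boundary of $\mathcal C$ and four normal rays. Inside $\mathcal C$ we have $J=I$. Where $\Pi(P)$ is a corner we have $J=0$. Elsewhere,
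\[
J=\frac{\mathbf t\mathbf t^\top}{1+\rho\,\|P-\Pi(P)\|_2}\ ,
\]
where $\mathbf t$ is the unit tangent and $\rho$ is the curvature of the arc at $\Pi(P)$. The two entries of $\mathbf t$ have a ratio in $[\frac12,2]$.

In all cases, the first row $(p,p')$ of $J$ satisfies $0\le p\le1$ and $0\le p'\le2p$. These conditions define a compact convex set. Averaging $J$ along a segment, and taking a limit of nearby segments if necessary, we get $\Delta a_k=p\,\Delta m_{k-1}-p'\Delta x_k$ for some pair $(p,p')$ in this set. Thus $|\Delta m_k|\le(1-p)|\Delta m_{k-1}|+2ph$, and by induction
\begin{equation}
|\Delta m_k|\le2h\qquad\text{for all }k\ .\label{eq:state}
\end{equation}
In particular, the argument of the $k$-th projection moves by at most $3h$.

Next we bound the norm of $J$. Write $\Pi(P)=(a,g)$ and $m=P_1-a$. On both arcs, $\rho=\Omega(\beta a^{\beta-1})$ by the formula for $\varphi''$ and \eqref{eq:lens}. Moreover, $a^{1-\beta}\le(a+\tau)\tau^{-\beta}=e(a+\tau)$. Since $\|P-\Pi(P)\|_2\ge|m|$, in all three cases
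\[
\|J\|\le O(1/\beta)\cdot\min\left\{1,\frac{a+\tau}{|m|}\right\}\ ,
\]
where the minimum is $1$ if $m=0$. The right-hand side is continuous in $P$, so it bounds the local Lipschitz constant of $\Pi$ at every point. Integrating along the segment from $x$ to $x'$, we obtain, for every set $I$ of indices,
\begin{equation}
\sum_{k\in I}|\Delta g_k|\le O(h/\beta)\cdot\sup_{\text{segment}}\ \sum_{k\in I}\psi_k\ ,\qquad\text{where }\psi_k=\min\left\{1,\frac{m_{k-1}-m_k}{|m_k|}\right\}\ .\label{eq:psi}
\end{equation}

The sequence $m_k$ decreases by at least $\tau$ in each step. For $r>0$, the indices with $m_k\in[r,2r)$ are therefore consecutive. The first of them contributes at most $1$ to $\sum_k\psi_k$, and the others contribute at most $1$ in total, by telescoping. The same holds for $(-2r,-r]$. At most two indices have $|m_k|<\tau$, and $|m_k|\le n+1$ for all $k$. Hence $\sum_k\psi_k=O(\ln n)$, and \eqref{eq:psi} gives the first claim.

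Now let $x,x'\in[-1,1]^n$ and $s=h/\beta$. By \eqref{eq:polar}, $a_k=0$ as soon as $m_{k-1}-\tau\le-2$. Thus $m_k\ge-4$ throughout the cube, and $\|F^\circ\|_1\le2\sum_ka_k\le9$. This proves the second claim when $s\ge1$.

Suppose that $s<1$, and let $I=\{k:|m_k(x)|>4s\}$. By \eqref{eq:state}, these indices have $2s\le|m_k|\le4$ along the whole segment. They contribute $O(s\ln(e/s))$ by \eqref{eq:psi}. The remaining indices are consecutive, and the first of them contributes at most $3h$. The others satisfy $\sum a_k(x)\le8s$ and, by \eqref{eq:state}, $\sum a_k(x')\le8s+4h$. They contribute $O(s)$ because $0\le g_k\le2a_k$. We conclude with the inequality $s\ln(e/s)\le s^\nu/(1-\nu)$.
\end{proof}

\begin{lem}\label{lem:hard-chain}
Let $b=\lceil5\ln(1/\tau)\rceil$ and $u=(1,\dots,1,\frac1{16})$.
\begin{enumerate}
\item[(i)] If $|x_k|\le\tau/4$ for all $k>j$, then $F^\circ_k(x)=0$ for all $k>j+b$.
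\item[(ii)] If $|x_n|\le\tau/4$, then $\ip{F^\circ(u)}{x-u}\ge2^{-10}$.
\end{enumerate}
\end{lem}

\begin{proof}
We claim that, for every input and every $k$,
\begin{equation}
m_k\le2(g_k+|x_k|)\ .\label{eq:spend}
\end{equation}
This is clear if $m_k\le0$. Otherwise $a_k<1$. The optimality condition of the projection, tested at $(1,1)$, gives $m_k(1-a_k)\le(x_k+g_k)(1-g_k)$. The claim then follows from \eqref{eq:lens}.

For (i), if $k>j$, then \eqref{eq:spend} gives $m_k\le4a_k+\tau\le4(m_{k-1}-m_k)$, that is, $m_k\le\frac45m_{k-1}$. For $k>j+b$ we thus have $m_{k-1}\le\frac12(\frac45)^b\le\frac\tau2$. Then $m_{k-1}-\tau\le-2|x_k|$, and \eqref{eq:polar} gives $g_k=0$.

For (ii), consider the input $u$. By induction and \eqref{eq:polar}, $a_k=g_k=0$ for all $k<n$. Hence $m_n=\frac12-n\tau-a_n=\frac14-a_n$. By \eqref{eq:spend} and \eqref{eq:lens}, $\frac14-2g_n\le2g_n+\frac18$, so $g_n\ge\frac1{32}$. Therefore $\ip{F^\circ(u)}{x-u}=g_n(\frac1{16}-x_n)\ge2^{-10}$.
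\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Choose $n=O(T\ln T)$ with $n>Tb$, and let $p=\lceil32\tau^{-2}\ln(4n^2)\rceil$. Then $np=O(T^3\ln^4T)$. We split the first $np$ coordinates of $z\in\R^d$ into blocks $z^1,\dots,z^n\in\R^p$. We draw independent uniform sign vectors $\varsigma^1,\dots,\varsigma^n\in\{-1,1\}^p$ and define
\[
(Uz)_k=\frac1p\ip{\varsigma^k}{z^k}\ ,\qquad F(z)=U^\top F^\circ(Uz)\ .
\]
We have $\|Uz\|_\infty\le\|z\|_\infty$ and $\|U^\top g\|_1=\|g\|_1$. Thus $F$ is monotone and satisfies the bounds of Lemma~\ref{lem:hard-smooth}.

Consider a modified oracle that answers the $t$-th query $z_t$ after setting the coordinates $k>tb$ of $F^\circ(Uz_t)$ to zero. This answer is a function of $z_t$ and $\varsigma^1,\dots,\varsigma^{tb}$. We run the algorithm against this oracle and call its output $z_{T+1}$. Then $z_t$ is independent of $\varsigma^k$ for all $k>(t-1)b$. By Hoeffding's inequality, for each such pair $(t,k)$,
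\[
\Pr\left[|(Uz_t)_k|>\tau/4\right]\le2\exp(-p\tau^2/32)\le\frac1{2n^2}\ .
\]
There are at most $n^2$ pairs, so with probability at least $1/2$ none of these events occurs.

In that case, Lemma~\ref{lem:hard-chain}(i) shows that every modified answer equals the true one. The algorithm therefore has the same output $\hat z=z_{T+1}$ against the true oracle. Since $n>Tb$, we also have $|(U\hat z)_n|\le\tau/4$. Let $z^*\in\dom$ have blocks $u_k\varsigma^k$, so that $Uz^*=u$. By Lemma~\ref{lem:hard-chain}(ii),
\[
\gap(\hat z)\ge\ip{F(z^*)}{\hat z-z^*}=\ip{F^\circ(u)}{U\hat z-u}\ge2^{-10}\ .
\]
By averaging, there is a fixed choice of signs for which this holds with probability at least $1/2$ over the randomness of the algorithm.

Finally, $\ln n=\Theta(\ln T)$, and the argument applies equally to any fixed positive multiple of $F$. Scaling $F$ by $\Theta(L/\ln^2T)$ gives (a), and scaling it by $\Theta((1-\nu)L/\ln^\nu T)$ gives (b).
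\end{proof}

\end{document}
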